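\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[compress,noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\jsr}{\mathrm{jsr}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bfseries On the possible non-differentiability of the value functions of switched linear systems on dense subsets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Berger: in every dimension $n\geq2$, there are a stable switched linear system with rational matrices and a smooth cost function whose optimal and worst-case value functions fail to be differentiable on a dense set.
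First, we compute both value functions for stable two-mode systems with $C^1$ cost in which each stage cost depends on the switching signal only through a sign that can be chosen freely at every step.
Then, we deduce the theorem from the pair of matrices $\pm I/2$, a smooth non-analytic cost, and the density of the dyadic rationals.
This also covers $n=1$.
For $n\geq2$, the same argument handles Berger's example with quadratic cost, for every contraction factor in $(0,1)$.
\end{abstract}

\section{Introduction}

A switched linear system evolves by applying, at each step, one matrix taken from a finite list~\cite{liberzon,jungers}.
When every visited state incurs a cost, two functions of the initial state are of interest.
The \emph{optimal value function} is the least total cost that a controller can achieve by choosing the matrices, and the \emph{worst-case value function} is the largest total cost that an adversary can cause.
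Numerical methods represent these functions by templates, often made of finitely many quadratic forms~\cite{zhang,ninite}.
Whether such a template can be exact depends on how regular the value functions are.

Berger~\cite[Theorem~3]{berger} proved that, in every dimension $n\geq2$, both functions can be non-differentiable on a dense set, for a stable system with rational matrices and a smooth cost.
In this paper, we derive this theorem from one observation.
Suppose that there are two modes, and that the cost paid at time $t$ depends on the switching signal only through the parity of the number of earlier uses of the second mode.
These parities can be prescribed independently at all times $t\geq1$.
Hence, the total cost can be optimized \emph{term by term}, and a kink in any one term is a kink of the value function (Lemma~\ref{lem:sign}).

The matrices $\pm I/2$ have this parity property for every cost.
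A smooth cost that oscillates near the origin then gives Berger's theorem, in every dimension $n\geq1$ (Theorem~\ref{thm:main}).
Berger's own example, which has a quadratic cost and needs $n\geq2$, turns out to have the parity property too.
We thus also recover his result for quadratic cost, with any contraction factor in $(0,1)$ in place of $0.01$ (Theorem~\ref{thm:quadratic}).
Either example, together with Lemma~\ref{lem:sign}, gives a complete proof of~\cite[Theorem~3]{berger}.

\subsection*{Related work}

The paper~\cite{berger} contains the only earlier proof that we know of.
It uses a Lipschitz bound, the Bellman equation and numerical estimates to locate the optimal switching regions and a first kink.
It then identifies the closed loop with an interval exchange map and transports the kink along a dense backward orbit.
Further steps reach the remaining directions, the worst-case value function and the higher dimensions; there are fourteen lemmas in all.
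Our proof uses no Bellman equation, no numerical estimate and no analysis of the closed loop, and it treats both value functions and all dimensions at once.
The proof of Theorem~\ref{thm:main} also avoids irrational rotations.
We owe to~\cite{berger} the example in Theorem~\ref{thm:quadratic}, its rational instance, and the idea of obtaining dense kinks from ties between the two modes.
The quarter-turn symmetry of its cost also appears there, as a way to pass from one value function to the other.

The paper~\cite{zhang} establishes that finite-horizon switched LQR value functions are piecewise quadratic, and~\cite{harder} presents a nowhere differentiable value function for a nonlinear system with discounted cost.
The paper~\cite{cordiano} obtains a value function with infinitely many affine pieces by writing it as a series of absolute values.
There, the absolute values come from a nonsmooth $\ell_1$ cost, whereas ours are created by the switching.

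Two classical ideas are used below.
The first is the envelope principle: where a value function is differentiable, all optimal choices yield the same gradient; see, e.g.,~\cite[Theorem~1]{milgrom}.
We include its short proof.
The second is Hankel's condensation of singularities~\cite{hankel}, which produces a dense singular set by summing rescaled copies of one function.

\emph{Notation.}
We write $\N=\{0,1,\ldots\}$, $x=[x_1,\ldots,x_n]^\top$, $I$ for the identity matrix, and $\lVert\cdot\rVert$ for the Euclidean norm and the induced matrix norm.
A \emph{simple zero} of a $C^1$ function $q:\R^n\to\R$ is a point $x$ with $q(x)=0$ and $\nabla q(x)\neq0$.

\section{Problem statement}

\subsection{Switched linear systems}

Let $\calA=\{A_1,\ldots,A_m\}\subseteq\R^{n\times n}$.
A \emph{switching signal} is a map $\sigma:\N\to\{1,\ldots,m\}$.
Together with an initial state $x\in\R^n$, it determines the trajectory
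\[
\xi(0,x,\sigma)=x,\qquad \xi(t+1,x,\sigma)=A_{\sigma(t)}\xi(t,x,\sigma).
\]
The \emph{joint spectral radius} $\jsr(\calA)$ is the infimum of the numbers $\lambda>0$ for which there is a constant $C$ with $\lVert\xi(t,x,\sigma)\rVert\leq C\lambda^t\lVert x\rVert$ for all $t$, $x$ and $\sigma$.
We call $\calA$ \emph{stable} if $\jsr(\calA)<1$.

\subsection{Optimal and worst-case value functions}

A \emph{cost function} is a map $c:\R^n\to\R_{\geq0}$ that vanishes at the origin and is Lipschitz continuous near it.
The last condition is automatic when $c$ is $C^1$.
The \emph{cost-to-go} and the \emph{optimal} and \emph{worst-case value functions} are
\begin{gather*}
J(x,\sigma)=\sum_{t=0}^\infty c(\xi(t,x,\sigma)),\\
J^\star(x)=\inf_\sigma J(x,\sigma),\qquad J^\circ(x)=\sup_\sigma J(x,\sigma).
\end{gather*}
We need only one general fact, which is standard.

\begin{proposition}\label{prop:fixed}
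If $\calA$ is stable and the cost function $c$ is $C^1$, then $J(\cdot,\sigma)$ is finite and $C^1$ on $\R^n$ for every signal $\sigma$.
\end{proposition}

\begin{proof}
Write $\xi(t,x,\sigma)=M_tx$, with $\lVert M_t\rVert\leq C\lambda^t$ and $\lambda<1$.
The term $c(M_tx)$ vanishes at $x=0$, and its gradient $M_t^\top\nabla c(M_tx)$ is $O(\lambda^t)$ uniformly on each ball centered at the origin.
So the series and the series of gradients both converge uniformly on such balls, and the sum is $C^1$.
\end{proof}

\section{Closed form and kinks of the value functions}

In this section, we consider systems with two modes.
For a signal $\sigma$ and $t\in\N$, let
\[
\eps_t(\sigma)=(-1)^{\#\{s\in\N\,:\,s<t,\ \sigma(s)=2\}}.
\]
Thus, the sign starts at $+1$, mode $1$ keeps it, and mode $2$ flips it.
In particular, \emph{every sequence of signs $(\eps_t)_{t\geq1}$ is produced by some signal}.

\begin{lemma}\label{lem:sign}
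Let $\calA=\{A_1,A_2\}$ be stable and let $c$ be a $C^1$ cost function.
Assume that there are $C^1$ functions $p_t,q_t:\R^n\to\R$ such that, for all $t\geq1$, $x$ and $\sigma$,
\begin{equation}\label{eq:sign}
c(\xi(t,x,\sigma))=p_t(x)+\eps_t(\sigma)\,q_t(x).
\end{equation}
Then
\begin{equation}\label{eq:closed}
J^\star=c+\sum_{t\geq1}(p_t-\lvert q_t\rvert),\quad
J^\circ=c+\sum_{t\geq1}(p_t+\lvert q_t\rvert).
\end{equation}
Moreover, if $x$ is a simple zero of $q_s$ for some $s\geq1$, then neither $J^\star$ nor $J^\circ$ is differentiable at $x$.
\end{lemma}

\begin{proof}
Fix $x$, and choose signs with $\eps_tq_t(x)\leq0$ for all $t\geq1$.
A signal producing these signs minimizes all the terms~\eqref{eq:sign} at once.
It therefore attains $J^\star(x)$, which gives the first formula.

Now let $x$ be a simple zero of $q_s$.
Both values of $\eps_s$ are allowed in the choice above.
Hence, $J^\star(x)$ is attained by two signals $\sigma_+$ and $\sigma_-$ whose signs agree at all times except $s$, where $\eps_s(\sigma_\pm)=\pm1$.
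The two functions
\[
D_\pm=J(\cdot,\sigma_\pm)-J^\star
\]
are nonnegative on $\R^n$ and vanish at $x$, and $D_+-D_-=2q_s$ by~\eqref{eq:sign}.
If $J^\star$ were differentiable at $x$, then so would be $D_\pm$, by Proposition~\ref{prop:fixed}.
As $x$ minimizes them, both would have zero gradient at $x$.
This contradicts $\nabla q_s(x)\neq0$.

For $J^\circ$, choose signs with $\eps_tq_t(x)\geq0$ and repeat the argument.
The functions $J(\cdot,\sigma_\pm)-J^\circ$ are then nonpositive, and $x$ maximizes them.
\end{proof}

\section{Non-differentiability of the value functions on dense subsets}

We can now prove the main result.
For $n\geq2$, it is the theorem of Berger~\cite[Theorem~3]{berger}.

\begin{theorem}\label{thm:main}
For every $n\geq1$, there are a system $\calA=\{A_1,A_2\}\subseteq\Q^{n\times n}$ with $\jsr(\calA)<1$, a $C^\infty$ cost function $c:\R^n\to\R_{\geq0}$, and a dense subset of $\R^n$ at each point of which neither $J^\star$ nor $J^\circ$ is differentiable.
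\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

For $u\neq0$, let
\[
g(u)=e^{-1/u^2},\qquad h(u)=e^{-1/u^2}\sin(\pi/u),
\]
and let $g(0)=h(0)=0$.
Both functions are $C^\infty$,%
\footnote{For $u\neq0$, each derivative of $g$ or $h$ is $e^{-1/u^2}$ times a polynomial in $1/u$, $\sin(\pi/u)$ and $\cos(\pi/u)$, so it is $o(u)$ as $u\to0$.
By induction, all derivatives at $0$ exist and are zero.}
$g$ is even, $h$ is odd, and $\lvert h\rvert\leq g$.
Take
\[
A_1=\tfrac12I,\qquad A_2=-\tfrac12I,\qquad c(x)=g(x_1)+h(x_1).
\]
The matrices are rational, $\jsr(\calA)=1/2$, and $c$ is nonnegative and $C^\infty$ with $c(0)=0$.
Since $\xi(t,x,\sigma)=\eps_t(\sigma)2^{-t}x$, identity~\eqref{eq:sign} holds with
\[
p_t(x)=g(2^{-t}x_1),\qquad q_t(x)=h(2^{-t}x_1).
\]
For every integer $k\neq0$, we have $h(1/k)=0$ and $\lvert h'(1/k)\rvert=\pi k^2e^{-k^2}\neq0$.
So every $x$ with $x_1=2^t/k$ is a simple zero of $q_t$.
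By Lemma~\ref{lem:sign}, neither value function is differentiable at any point of
\[
\{x\in\R^n: x_1=2^t/k\ \text{for some integers}\ t\geq1,\ k\neq0\}.
\]
This set is dense, because the nonzero dyadic rationals $k/2^t$ are dense in $\R$, and hence so are their reciprocals.
The theorem is proved.\hfill$\blacksquare$

\subsection{Quadratic cost}

The cost above is smooth but not analytic.
For $n=1$, a quadratic form cannot take its place, since homogeneity would give $J^\star(x)=J^\star(1)x^2$ and $J^\circ(x)=J^\circ(1)x^2$.
For $n\geq2$, Lemma~\ref{lem:sign} applies just as directly to the quadratic example of~\cite{berger}.
Let $R_\phi\in\R^{n\times n}$ be the matrix that rotates $(x_1,x_2)$ by the angle $\phi$ and sends the other coordinates, if any, to zero.

\begin{theorem}\label{thm:quadratic}
Let $n\geq2$, $\rho\in(0,1)$ and $\alpha\in\R$ with $\alpha/\pi\notin\Q$.
Take
\[
A_1=\rho R_\alpha,\qquad A_2=\rho R_{\alpha-\pi/2},\qquad c(x)=x_1^2+2x_2^2.
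\]
Then $\jsr(\calA)=\rho$.
Writing $(x_1,x_2)=(r\cos\theta,r\sin\theta)$, neither $J^\star$ nor $J^\circ$ is differentiable at any $x$ with $r>0$ and
\begin{equation}\label{eq:angles}
\theta\in\frac\pi4-t\alpha+\frac\pi2\Z\quad\text{for some integer }t\geq1.
\end{equation}
These points are dense in $\R^n$.
\end{theorem}

\begin{proof}
After $t\geq1$ steps, $k$ of which use mode $2$, the state lies in the plane of the first two coordinates, with radius $\rho^tr$ and angle $\theta+t\alpha-k\pi/2$.
In particular, $\jsr(\calA)=\rho$.
Since $c(x)=r^2(3-\cos2\theta)/2$, identity~\eqref{eq:sign} holds with the quadratic forms
\[
p_t(x)=\tfrac32\rho^{2t}r^2,\qquad q_t(x)=-\tfrac12\rho^{2t}r^2\cos(2\theta+2t\alpha).
\]
If $r>0$ and~\eqref{eq:angles} holds, then $q_t(x)=0$ and $\partial q_t/\partial\theta=\pm\rho^{2t}r^2\neq0$, so Lemma~\ref{lem:sign} applies.
The angles~\eqref{eq:angles} are dense in $\R$, because the positive multiples of an irrational number, here $2\alpha/\pi$, are dense modulo $1$ (Kronecker's theorem~\cite[Chapter~XXIII]{hardy}).
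As $r>0$ and $x_3,\ldots,x_n$ are arbitrary, the corresponding points are dense in $\R^n$.
\end{proof}

\subsubsection*{Rational matrices}

As in~\cite{berger}, the matrices in Theorem~\ref{thm:quadratic} are rational if $\rho\in\Q$, $\cos\alpha=4/5$ and $\sin\alpha=3/5$.
The condition $\alpha/\pi\notin\Q$ is then a case of Niven's theorem~\cite{niven}, and it has the following standard direct proof.
The numbers $b_k=5^k\sin(k\alpha)$ satisfy $b_0=0$, $b_1=3$ and $b_{k+1}=8b_k-25b_{k-1}$.
Hence, for all $k\geq1$, $b_k$ is an integer congruent to $3^k$ modulo $5$, and so $\sin(k\alpha)\neq0$.

With this angle, $\rho=0.01$ is the case proved in~\cite{berger}, and $\rho=0.9$ is the case illustrated numerically in~\cite[Fig.~3]{berger}.

\section{Conclusions}

We obtained Berger's theorem from examples in which the infinite-horizon problem splits into independent choices of a sign.
The value functions are then the explicit series~\eqref{eq:closed}, and a kink is detected by comparing two trajectories whose costs differ at a single time.
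With a smooth cost, a dense set of kinks already occurs for the scalar system $\xi(t+1)=\pm\xi(t)/2$.
With a quadratic cost, it occurs in every dimension $n\geq2$ and at every contraction factor in $(0,1)$.
Since the series converge geometrically, these examples may also be useful as test cases for methods that approximate value functions.

\end{document}
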